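# Min-degree constrained minimum spanning tree problem: tight conditional time bounds and metric approximability

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *Min-Degree Constrained Minimum Spanning Tree (md-MST)* problem asks for a cheapest spanning tree of an $n$-node graph in which every node is a leaf or has degree at least $d$. It is known to be NP-hard for each fixed $d\ge3$.

We replace this classification by matching upper and lower bounds. The problem can be solved in time $(11d)^{n/(d-1)}$, up to a polynomial factor. Let $d\ge 3$ be a constant, or any efficiently computable nondecreasing function of $n$ with $d=o(n)$. Under the Exponential Time Hypothesis, the exponent of this running time is optimal up to a constant factor. If $d\to\infty$, it is optimal up to a factor $1+o(1)$ under the Strong Exponential Time Hypothesis. Both lower bounds hold on complete graphs with costs 1 and 2. Assuming $\mathrm P\ne\mathrm{NP}$, the best polynomial-time approximation ratio for these costs tends to $1+1/e$ as the fixed bound $d$ grows. We also give a constant-factor approximation for all metric costs, and prove NP-hardness in the Euclidean plane for each fixed $d\geq3$.

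*Keywords:* degree constrained spanning trees; computational complexity; exponential time hypothesis; approximation algorithms

## 1. Introduction

Consider a connected undirected graph $G=(V,E)$ with $n$ nodes and positive edge costs $c$, and an integer $d$ with $3\le d\le n-1$. A node of a spanning tree is *central* if it is not a leaf, and the tree is *feasible* if all its central nodes have degree at least $d$. The *md*-MST problem consists in finding a feasible tree $T$ of least total cost $c(T)$. In a more general version, used here only where stated, each node $i$ has its own bound $d(i)$.

An instance is *metric* if $G$ is complete and $c$ satisfies the triangle inequality. The simplest examples are the *$\{1,2\}$-instances*, that is, complete graphs with all costs in $\{1,2\}$.

The problem is due to Almeida, Martins and de Souza. The main theorem of Almeida et al. (2012) states that it is NP-hard for $4\le d\le\lfloor n/2\rfloor$, and Almeida et al. (2010) added the case $d=3$. Later work includes integer programming formulations (Akgün and Tansel, 2010) and a variant with prescribed central nodes (Dias et al., 2017).

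For $d=3$, feasible trees are known as homeomorphically irreducible spanning trees. Deciding whether one exists is NP-complete (Albertson et al., 1990), even in planar graphs of maximum degree three (Douglas, 1992). Hanaka et al. (2025) decide it in time $4^nn^{O(1)}$. For general degree constraints, Bojikian et al. (2025, 2026) prove upper and lower bounds in terms of structural parameters such as pathwidth and treedepth.

These results do not tell how the difficulty depends on $d$, nor how well metric instances can be approximated. We answer the first question and a part of the second. Below, $O^*$ hides a factor polynomial in the input length, and a bound $d$ that varies with $n$ is assumed to be nondecreasing and efficiently computable. The hypotheses ETH, Gap-ETH and SETH are recalled in Section 3.2.

1. The problem is solvable in time $O^*((11d)^{n/(d-1)})$, which is $O^*(d^{(1+o(1))n/d})$ as $d\to\infty$ (Theorem 1).
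2. If $d=o(n)$, ETH excludes time $O^*(d^{\delta_0 n/d})$ for an absolute constant $\delta_0>0$. Gap-ETH gives a bound of the same form for approximating $\{1,2\}$-instances within some absolute constant. SETH excludes time $O^*(d^{(1-\varepsilon)n/d})$ once $d$ is large in terms of $\varepsilon$ (Theorem 2). This is our main result.
3. For each fixed $d\ge3$, the problem is NP-hard in the Euclidean plane (Theorem 3). This is the setting of the CRD test instances used by Almeida et al. (2012).
4. Metric instances admit a constant-factor approximation, even with node-dependent bounds (Theorem 4). For $\{1,2\}$-instances, the ratio $1+1/e+1/(d-1)+\varepsilon$ is attainable, whereas $1+1/e-\varepsilon$ is NP-hard for every large enough fixed $d$ (Theorem 5).

The bounds also clarify the range $d\le\lfloor n/2\rfloor$ in the original theorem. If $d$ is prescribed as a function of $n$, NP-hardness persists for $d\le n^{1-\alpha}$ with any fixed $\alpha>0$. Under ETH it fails for $d=n^{1-o(1)}$, and for $d=\Omega(n)$ the problem is polynomial.

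Section 2 describes feasible solutions in terms of assignments. Section 3 treats exact complexity, Section 4 treats approximation, and Section 5 lists what remains open. Logarithms are to base 2, and algorithms are deterministic.

## 2. Characterization of feasible *md*-MST solutions

Throughout, let $k=\lfloor (n-2)/(d-1)\rfloor$. Every spanning tree satisfies $\sum_{i\in V}(\deg_T(i)-1)=n-2$, which gives the following bound.

**Proposition 1** (Almeida et al., 2012). *A feasible tree has at most $k$ central nodes.*

In the rest of this section, $G$ is complete, $c(v,v)=0$, and the bounds may depend on the node. Given distinct nodes $r,r'$, an *$(r,r')$-assignment* is a map $p:V\setminus\{r,r'\}\to V$ such that each preimage $p^{-1}(i)$ is empty or has at least $d(i)-1$ elements. Its cost is $c(p)=\sum_v c(v,p(v))$. The map may have cycles, and a fixed point counts as a cycle.

The next proposition shows that cycles can be removed cheaply. Stringing the cycles of a map along a path is an idea from Joyal's (1981) proof of Cayley's formula.

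**Proposition 2.**

*(a) If $\{r,r'\}$ is an edge of a feasible tree $T$, there is an $(r,r')$-assignment $p$ whose pairs $\{v,p(v)\}$ are the other $n-2$ edges of $T$.*

*(b) From an $(r,r')$-assignment $p$ with $t$ cycles, one obtains a feasible tree $T$ in polynomial time by deleting one pair $\{v,p(v)\}$ from each cycle and adding $t+1$ edges. For metric costs, one can ensure that $c(T)\le c(p)+2\,\mathrm{MST}$, where $\mathrm{MST}$ is the cost of a minimum spanning tree.*

*Proof.* (a) Let $p(v)$ be the next node on the path from $v$ towards the edge $\{r,r'\}$. Then $|p^{-1}(i)|=\deg_T(i)-1$ for every $i$.

(b) Consider the multigraph with edges $\{v,p(v)\}$. Its components are a tree containing $r$, a tree containing $r'$, and $t$ components with one cycle each. Choose a node $u_j$ on the $j$th cycle, and put $u_0=r$. For $j=1,\dots,t$, replace $\{u_j,p(u_j)\}$ by $\{u_{j-1},p(u_j)\}$. Finally, add $\{u_t,r'\}$.

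The deletions leave $t+2$ trees, and the new edges join them in a chain. Hence the result $T$ is a spanning tree. Each node $i$ has degree $|p^{-1}(i)|+1$ in $T$, so $T$ is feasible.

For metric costs, the triangle inequality gives
$$c(T)\le c(p)+\sum_{j=1}^t c(u_{j-1},u_j)+c(u_t,r').$$
A minimum spanning tree contains a walk from $r$ to $r'$ that visits every node and uses each edge at most twice. Number the nodes $u_1,\dots,u_t$ in the order of their first visits. The added terms then sum to at most $2\,\mathrm{MST}$. □

## 3. The exact complexity of the *md*-MST problem

### 3.1. An upper bound

Our algorithm combines dynamic programming over degree sequences with a transportation problem, as Berger et al. (2020) do for the many-visits traveling salesman problem.

**Theorem 1.** *The md-MST problem can be solved in time*
$$O^*\big(\min\{(11d)^{n/(d-1)},\ n^k\}\big).$$

*Proof.* Give missing edges infinite cost. A *state* $(S,\sigma)$ consists of a set $S\subseteq V$ with $1\le|S|\le k$ and an integer vector $\sigma$ indexed by $S$ with sum $2|S|-2$. If $|S|\geq2$, all entries must be positive. Let $F(S,\sigma)$ be the least cost of a tree on $S$ with degrees $\sigma$, and put $F=\infty$ for pairs that are not states.

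If $|S|=1$, then $F(S,\sigma)=0$. Otherwise some $v\in S$ has $\sigma_v=1$, and
$$F(S,\sigma)=\min_{u\in S\setminus\{v\}}\big(c(u,v)+F(S\setminus\{v\},\sigma^{u})\big),$$
where $\sigma^u$ is obtained by dropping $\sigma_v$ and decreasing $\sigma_u$ by one.

For each state, attach the nodes of $V\setminus S$ as leaves, at least cost, so that each $i\in S$ receives at least $d-\sigma_i$ of them. This is a minimum cost flow problem. Every finite-cost tree obtained in this way is feasible. Conversely, deleting the leaves of a feasible tree leaves a tree whose nodes and degrees form a state, by Proposition 1. Thus the cheapest tree found is optimal.

A set of size $s\ge2$ supports $\binom{2s-3}{s-1}\le4^s$ vectors. The number of states is therefore at most
$$\sum_{s\le k}\binom ns4^s\le\Big(\frac{4en}{k}\Big)^k\le\big(4e(d-1)\big)^{n/(d-1)}.$$
The last step uses that $(4en/t)^t$ increases for $0<t\le n$. Since $4e<11$, the first bound follows. The same sum is at most $n^k\sum_s4^s/s!\le e^4n^k$, which gives the second. □

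### 3.2. Matching lower bounds

We reduce from satisfiability. A formula $\Phi$ is in conjunctive normal form, has $N$ variables, and has no empty clause. Let $\operatorname{unsat}(\Phi)$ be the least number of clauses violated by a truth assignment. Call $\Phi$ *sparse* if every clause has at most three literals and every literal occurs in at most two clauses.

We use the following standard facts. They concern the Exponential Time Hypothesis (ETH), its gap version (Gap-ETH), and its strong version (SETH).

- **(F1)** For some $\gamma>0$, it is NP-hard to distinguish satisfiable sparse formulas from those with $\operatorname{unsat}(\Phi)\ge\gamma N$ (Arora et al., 1998; Papadimitriou and Yannakakis, 1991).
- **(F2)** Under ETH, for some $\delta>0$, satisfiability of sparse formulas cannot be decided in time $O(2^{\delta N})$ (Impagliazzo et al., 2001).
- **(F3)** Under Gap-ETH, for some $\gamma,\delta>0$, satisfiable sparse formulas cannot be distinguished from those with $\operatorname{unsat}(\Phi)\ge\gamma N$ in time $O(2^{\delta N})$ (Dinur, 2016; Manurangsi and Raghavendra, 2017).
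- **(F4)** Under SETH, for each $\varepsilon>0$ there is a $\Delta$ such that satisfiability cannot be decided in time $O(2^{(1-\varepsilon)N})$, even if every variable occurs in at most $\Delta$ clauses (Impagliazzo and Paturi, 2001; Impagliazzo et al., 2001).

The first three facts are often stated for 3-SAT with a bounded number of occurrences of each variable. To make such a formula sparse, give each occurrence its own variable and link the copies of a variable by a cycle of implications. This changes the size and the gap only by constant factors.

A *degree rule* is a nondecreasing sequence of integers $d_n\ge3$, computable in time polynomial in $n$, with $d_n\le n/2$ for large $n$. It restricts the problem to instances with $d=d_n$. In particular, each fixed $d\ge3$ is a degree rule.

**Theorem 2.** *Restrict the md-MST problem by a degree rule with $d_n=o(n)$. The constants $\delta_0,\varepsilon_0,d_0$ below do not depend on the rule.*

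*(a) Under ETH, there is a $\delta_0>0$ such that no $O^*(d^{\delta_0n/d})$-time algorithm decides whether a feasible tree exists, or solves all $\{1,2\}$-instances.*

*(b) Under Gap-ETH, there are $\delta_0,\varepsilon_0>0$ such that no $O^*(d^{\delta_0n/d})$-time algorithm approximates $\{1,2\}$-instances within $1+\varepsilon_0$.*

*(c) Under SETH, for each $\varepsilon\in(0,1)$ there is a $d_0$ such that, if $d_n\ge d_0$ for large $n$, neither task in (a) can be done in time $O^*(d^{(1-\varepsilon)n/d})$.*

*(d) There is an $\varepsilon_0>0$ such that, if $d_n\le n^{1-\alpha}$ for some $\alpha>0$ and all large $n$, it is NP-hard to decide whether a feasible tree exists, and NP-hard to approximate $\{1,2\}$-instances within $1+\varepsilon_0$.*

The proof needs two constructions. Given a graph $H$, let $K(H)$ be the $\{1,2\}$-instance on the same nodes whose edges of cost 1 are those of $H$. Edges of cost 2 are called *long*. A spanning tree with $x$ long edges costs $n-1+x$.

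The first construction serves for small $d$. It uses pendant nodes to force degrees, a familiar device for these trees (see Albertson et al., 1990).

**Proposition 3.** *Let $\Phi$ be sparse, $d\ge3$, and $n=12Nd$. In time polynomial in $n$, one can build a connected $n$-node graph $H$ such that:*

*(i) if $\Phi$ is satisfiable, then $H$ has a feasible tree;*

*(ii) if $K(H)$ has a feasible tree with $x$ long edges, then $\operatorname{unsat}(\Phi)\le8x$.*

*Proof.* A *heavy* node is a node given $d-2$ pendant neighbors of its own. Start with a hub $h$, and add the following.

1. For each variable $X$, add seven heavy nodes that form with $h$ the cycle
$$h,\ a_X,\ u_X,\ v_X,\ z_X,\ v_{\bar X},\ u_{\bar X},\ a_{\bar X},\ h.$$
2. For each literal $\ell$, add two nodes called the *ports* of $\ell$. One is adjacent to $u_\ell$ and the other to $v_\ell$.
3. For each clause, add a heavy node adjacent to $h$ and to one port of each of its literals. Use each port for at most one clause, which is possible because $\Phi$ is sparse.

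There are at most $4N$ clauses, so we have created at most $11N(d-1)+4N+1\le11Nd$ nodes. Attach pendant nodes to $h$ until there are $n$ nodes. At least $d$ are added.

(i) Fix a satisfying assignment. Take the edges to the pendant neighbors of the hub and of the heavy nodes, and all edges from $h$ to clause nodes. From each variable cycle, take every edge except $\{u_\ell,v_\ell\}$, where $\ell$ is the false literal. Join each clause node to its port of one true literal. Join every remaining port to its neighbor on the cycle.

This is a spanning tree in which the ports are leaves. The ports of a false literal $\ell$ are joined to $u_\ell$ and $v_\ell$. Therefore every heavy node has at least two edges besides its $d-2$ pendant edges, and the tree is feasible.

(ii) Let $T$ be the given tree. Call a variable *clean* if no long edge of $T$ touches its heavy nodes, their pendant neighbors, or its ports. Call a clause *clean* if its variables are clean and no long edge of $T$ touches its node or that node's pendant neighbors. Each end of a long edge spoils at most four clauses, so all but at most $8x$ clauses are clean.

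A heavy node of a clean variable or clause has a leaf attached to it, so it is central. It therefore has at least two edges of $T$ besides its pendant edges, and these lie in $H$.

Let $X$ be clean. Each of $a_X,z_X,a_{\bar X}$ uses both its cycle edges. Since $T$ has no cycle, it omits $\{u_\ell,v_\ell\}$ for some literal $\ell$ of $X$. Choose one such $\ell$ and make it false. Both $u_\ell$ and $v_\ell$ must be joined to their ports. These ports have degree at most two in $H$, so they are leaves of $T$. Hence no clause node is joined to a port of $\ell$.

Set the other variables arbitrarily. The node of a clean clause has only one edge to $h$, so it is joined to a port. That port belongs to a true literal, and the clause is satisfied. □

For large $d$, we must encode about $\log d$ variables in every $d$ nodes. We start from the partial-assignment cliques that Pătraşcu and Williams (2010) use for dominating sets. Here the degree constraint, rather than a budget on the solution size, prevents two choices in one clique.

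**Proposition 4.** *Suppose every variable of $\Phi$ occurs in at most $\Delta$ clauses. Let $b=\lfloor\log d\rfloor$, and let $w\ge1$ and $n$ be integers with*
$$w\Delta b\le (d-2)/2\qquad\text{and}\qquad n\ge(N/b+2)(d+w\Delta b).\tag{1}$$
*In time polynomial in $n$, one can build a connected $n$-node graph $H$ such that:*

*(i) if $\Phi$ is satisfiable, then $H$ has a feasible tree;*

*(ii) if $K(H)$ has a feasible tree with $x$ long edges, then $\operatorname{unsat}(\Phi)\le4x/w$.*

*Proof.* Split the variables into $g=\lceil N/b\rceil$ blocks of size at most $b$. Each block meets at most $\Delta b$ clauses. Build $H$ as follows.

1. For each block, create a clique of $d$ *selectors*. Label them with truth assignments of the block, so that every such assignment appears.
2. For each clause, create $w$ *copies*. Join each copy to all selectors whose label makes a literal of the clause true.
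3. Add a hub $h$ adjacent to all selectors. Attach pendant nodes to $h$ until there are $n$ nodes.

The first two steps create at most $g(d+w\Delta b)\le n-d-1$ nodes. Thus $h$ receives at least $d$ pendant nodes.

(i) Fix a satisfying assignment, and choose in each block a selector that agrees with it. Join this selector to $h$ and to the other $d-1$ selectors of its block. Attach each clause copy to an adjacent chosen selector, and take all pendant edges at $h$. The resulting tree is feasible.

(ii) Let $T$ be the given tree. Call a block *bad* if it has two central selectors $u,v$. As $T$ has no cycle, $u$ and $v$ together have at least $2d-2$ neighbors in $T$ outside $\{u,v\}$. In $H$, the number of such neighbors is at most
$$(d-2)+1+w\Delta b\le 3d/2-2.$$
So at least $d/2$ long edges of $T$ touch the selectors of a bad block. There are consequently at most $4x/d$ bad blocks, and they meet at most $4x\Delta b/d\le2x/w$ clauses. In addition, at most $2x/w$ clauses have all their copies touched by long edges of $T$.

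In each block with exactly one central selector, assign the variables according to its label. Assign the other variables arbitrarily.

Consider a clause outside the two exceptional families, and a copy of it touched by no long edge. The path in $T$ from this copy to $h$ begins with a selector whose label satisfies the clause. That selector is interior to the path, so it is central. Its block is not bad, so its label was used. Hence at most $4x/w$ clauses are violated. □

*Proof of Theorem 2.* Put $\varphi(n)=(n/d_n)\log d_n$, so that $d^{n/d}=2^{\varphi(n)}$. We may assume that $N$ is large.

*Choice of $n$.* Fix $\lambda\in(1,2]$, and let $n$ be the least integer with $\varphi(n)\ge\lambda N$. It exists because $n/d_n\to\infty$, and it tends to infinity with $N$. The function $(\log t)/t$ is decreasing and less than 1 for $t\ge3$. Since the rule is nondecreasing,
$$\varphi(n)\le\varphi(n-1)+1\le\lambda N+1.\tag{2}$$
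Write $d=d_n$. As $n/d\to\infty$, both $\log(n/d)$ and $\log d$ are $o(\varphi(n))$. Hence $n=2^{o(N)}$. Also $N/b\le(1+1/b)\,n/(\lambda d)$, so
$$(N/b+2)(d+w\Delta b)\le n\Big(\frac{1+1/b}{\lambda}+\frac{2d}{n}\Big)\Big(1+\frac{w\Delta b}{d}\Big).\tag{3}$$

*Parts (a), (b) and (d).* Let $\Phi$ be sparse. Suppose first that $d_n\ge64$ for large $n$. Take $\lambda=2$, $\Delta=4$, and $w=\lfloor(d-2)/(8b)\rfloor$. Then $b\ge6$ and $w\ge1$, and the right side of (3) is at most $(7/8+o(1))n$. So (1) holds and Proposition 4 applies. Moreover,
$$w\ge \frac{d-2}{16b}\ge\frac{d}{17\log d},$$
and (2) gives $n\le3Nd/\log d\le51Nw$.

Otherwise, the rule is eventually a constant $d<64$. In this case we use Proposition 3 instead, with $n=12Nd\le756N$ and $\varphi(n)=12N\log d$.

In both cases, $n=2^{o(N)}$ and $\varphi(n)\le72N$. If $\Phi$ is satisfiable, then $H$ has a feasible tree and $K(H)$ has optimum $n-1$. In general, every feasible tree of $K(H)$ costs at least
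$$n-1+\frac{n}{10^4}\cdot\frac{\operatorname{unsat}(\Phi)}{N}.$$
In particular, $H$ has no feasible tree if $\Phi$ is unsatisfiable.

Parts (a) and (b) now follow from (F2) and (F3), with $\delta_0=\delta/73$ and $\varepsilon_0=\gamma/10^4$. In part (d), we have $n^\alpha\le\varphi(n)\le72N$. The reduction is then polynomial, and (F1) applies.

*Part (c).* Take the constant $\Delta$ that (F4) gives for $\varepsilon/3$. Set $w=1$ and $\lambda=1+\varepsilon/2$. Choose $d_0$ so that all $d\ge d_0$ satisfy
$$\Delta b\le(d-2)/2\qquad\text{and}\qquad(1+1/b)(1+\Delta b/d)\le1+\varepsilon/4.$$
By (3), condition (1) holds for large $N$. By Proposition 4 and (2), an algorithm for either task would decide $\Phi$ in time
$$2^{(1-\varepsilon)(1+\varepsilon/2)N+o(N)}=O(2^{(1-\varepsilon/3)N}).$$
This contradicts (F4). □

When $d$ is linear in $n$, Theorem 1 gives polynomial time $O^*(n^k)$. The reduction of Pătraşcu and Williams (2010) adapts directly to show that this exponent is right up to an additive constant.

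**Proposition 5.** *Fix $k\ge3$ and $\varepsilon\in(0,1)$. Under SETH, the existence of a feasible tree cannot be decided in time $O(n^{k-\varepsilon})$ on instances with $\lfloor(n-2)/(d-1)\rfloor=k$.*

*Proof.* Take a formula as in (F4) for $\varepsilon/(2k)$, with $m=O(N)$ clauses. Split its variables evenly into $k$ blocks, and put $d=2^{\lceil N/k\rceil}$. Create selectors and clause copies as in Proposition 4, with $w=1$ and no hub. Join all selectors to one another. For each block, add a *guard* adjacent exactly to its selectors. Then $n-2=k(d-1)+m+2k-2$, so $\lfloor(n-2)/(d-1)\rfloor=k$ for large $N$.

Given a satisfying assignment, choose a matching selector in each block and link the chosen selectors in a path. Attach each guard and unchosen selector to the choice of its block, and each clause copy to an adjacent choice. This tree is feasible.

Conversely, in a feasible tree each guard has a central neighbor, namely the next node on its path to another guard. By Proposition 1, the central nodes are exactly one selector per block. Every clause copy is attached to one of them, so their labels satisfy the formula.

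Since $n=O(2^{N/k})$, the supposed algorithm decides satisfiability in time $O^*(2^{(1-\varepsilon/k)N})$, including the construction. This contradicts (F4). □

**Corollary 1.** *Under a degree rule, the md-MST problem is polynomial if $d_n=\Omega(n)$. It is NP-hard if $d_n\le n^{1-\alpha}$ for some $\alpha>0$ and all large $n$. Under ETH, it is neither polynomial nor NP-hard if $d_n=o(n)$ and $d_n=n^{1-o(1)}$.*

*Proof.* In the last case, Theorem 1 gives time $O^*(2^{n^{o(1)}})$. A polynomial reduction from 3-SAT would then contradict ETH. The other claims follow directly from Theorems 1 and 2. □

### 3.3. Euclidean instances

A *grid graph* has a finite vertex set $P\subset\mathbb Z^2$, with two vertices adjacent when their distance is 1. It is NP-complete to decide whether a grid graph has a Hamiltonian path between two given vertices (Itai et al., 1982). Papadimitriou and Vazirani (1984) used grid graphs to prove hardness under upper degree bounds. For lower bounds, we replace each vertex by a small cluster.

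**Theorem 3.** *For each fixed $d\ge3$, the md-MST problem is NP-hard for Euclidean distances between distinct points of the plane with polynomially bounded integer coordinates.*

*Proof.* Take a connected grid graph with $N$ vertices and two distinct vertices $s,t$, where $s$ is the origin. Put $n=N(d-1)+2$ and $R=5nd$. Replace each vertex $p$ by the cluster of points $Rp+(i,0)$, for $i=0,\dots,d-2$. For $p\in\{s,t\}$, also include $i=d-1$.

Given a Hamiltonian $s$–$t$ path, link the points $Rp$ along it, and attach the rest of each cluster to $Rp$. This tree is feasible and costs at most $(N-1)R+nd$.

Conversely, let $T$ be a feasible tree within this cost. An edge between the clusters of $p$ and $p'$ has length at least $R\|p-p'\|-d$, and $T$ has at least $N-1$ edges between clusters. If it had more, or if one of them joined clusters of nonadjacent vertices, then
$$c(T)\ge(N-1)R+(\sqrt2-1)R-nd>(N-1)R+1.07\,nd.$$
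Hence these edges form a spanning tree $T'$ of the grid graph, and each cluster induces a subtree of $T$.

Suppose that $p\notin\{s,t\}$ is a leaf of $T'$. Its cluster has $d-1\ge2$ points and one outgoing edge. The end of that edge in the cluster has degree between 2 and $d-1$, which is impossible. So $T'$ is a Hamiltonian $s$–$t$ path. □

## 4. Approximation of the metric *md*-MST problem

On general graphs, even finding a feasible tree is NP-hard. For metric instances, Theorem 2(d) excludes a polynomial-time approximation scheme for each fixed $d\ge3$, unless $\mathrm P=\mathrm{NP}$. We now show that a constant ratio is attainable.

### 4.1. General metric costs

In *lower-bounded facility location*, clients and facilities lie in a metric space. Each client must be assigned to an open facility, and each open facility must receive at least a prescribed number of clients. The objective is the sum of opening costs and assignment distances. There are polynomial-time approximations with ratio $82.6$ for equal lower bounds (Ahmadian and Swamy, 2012) and ratio $4000$ for arbitrary ones (Li, 2019).

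**Theorem 4.** *The metric md-MST problem, with $d$ part of the input, has a polynomial-time $84.6$-approximation. For feasible metric instances with node-dependent bounds, it has a polynomial-time $4002$-approximation.*

*Proof.* The $(r,r')$-assignments are the solutions of a lower-bounded facility location instance. Its clients are $V\setminus\{r,r'\}$, its facilities are $V$, its opening costs are zero, and its lower bounds are $d(i)-1$.

For every pair $r,r'$, compute a $\rho$-approximate assignment and apply Proposition 2(b). Return the cheapest tree obtained. Let $T^*$ be an optimal tree, and consider a pair that is an edge of $T^*$. By Proposition 2(a), the tree for this pair costs at most
$$\rho\,c(T^*)+2\,\mathrm{MST}\le(\rho+2)\,c(T^*).\qquad\square$$

### 4.2. Costs one and two

For $\{1,2\}$-instances, we determine the best ratio in the limit of large $d$. The upper bound adapts the classical greedy analysis of maximum coverage. The lower bound follows the route from covering to facility location taken by Guha and Khuller (1999). Bar-Noy and Rabanca (2016) treat a related maximization problem with restricted group sizes.

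We need the following form of the hardness theorem of Feige (1998). The regularity properties come from his construction; see also Feige and Vondrák (2010).

- **(F5)** For each $\eta>0$ there are constants $B,f$ for which the following problem is NP-hard. The input is a set $U$ of size $qB$ and a family $\mathcal S$ of $B$-element subsets, with each element in at most $f$ members. One must distinguish the case where $q$ members partition $U$ from the case where any $q$ members cover at most $(1-1/e+\eta)|U|$ elements.

**Theorem 5.** *Fix $\varepsilon\in(0,1/e)$.*

*(a) On $\{1,2\}$-instances, with $d$ part of the input, there is a polynomial-time approximation with ratio $1+1/e+1/(d-1)+\varepsilon$.*

*(b) There is a $d_0$ with the following property. Under any degree rule with $d_0\le d_n\le n^{1-\alpha}$ for some $\alpha>0$ and all large $n$, it is NP-hard to approximate $\{1,2\}$-instances within $1+1/e-\varepsilon$.*

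*Proof.* (a) Put $M=n-2$ and $L=d-1$. If $M/L<2/\varepsilon$, Theorem 1 solves the instance in polynomial time. Assume therefore that $L/M\le\varepsilon/2$.

By trying all pairs, we may assume that $\{r,r'\}$ is an edge of an optimal tree $T^*$. Let $p^*$ be its assignment from Proposition 2(a), and let $Y$ be the number of pairs $\{v,p^*(v)\}$ of cost 1. Then
$$c(T^*)\ge2M-Y+1>M.\tag{4}$$

Call the $M$ nodes of $V\setminus\{r,r'\}$ *clients*. A node $i$ *reaches* a client $v$ if $v=i$ or $c(i,v)=1$. We keep a number $A$ of assigned clients and a number $Z$ of reserved places, both initially zero. While $Z\le M-L$, do the following.

1. Choose a node $i$ that reaches the largest number $u$ of unassigned clients.
2. Assign $u'=\min\{u,M-Z\}$ of them to $i$, and reserve $z=\max\{u',L\}$ places at $i$.
3. Increase $A$ by $u'$ and $Z$ by $z$.

We always have $A\le Z\le M$. In each round $u\ge1$, since an unassigned client reaches itself. No node is chosen twice: after its round, either it reaches no unassigned client or $Z=M$.

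At the end, $M-A\ge Z-A$ clients remain. Use them to fill the vacant reserved places, and give any surplus to a chosen node. This yields an $(r,r')$-assignment $p$.

At the start of a round, at least $Y-A$ unassigned clients are reached by their images under $p^*$. There are at most $M/L$ such images, so $u\ge(Y-A)L/M$. Since $M-Z\ge L$,
$$\frac{u'}z=\min\Big\{1,\frac uL\Big\}\ge\frac{Y-A}{M}.$$
Thus the round multiplies $\max\{Y-A,0\}$ by at most $1-z/M\le e^{-z/M}$. When the loop stops, $Z>M-L$, and so
$$Y-A\le Me^{-1+L/M}\le M(1/e+\varepsilon/2).$$

The map $p$ has at most $M/L$ images, and hence $t\le M/L$ cycles. The tree $T$ from Proposition 2(b) has at least $A-t$ edges of cost 1, because all loops are among the $t$ deleted pairs. Therefore $c(T)\le2(M+1)-A+t$. By (4),
$$c(T)-c(T^*)\le Y-A+t+1\le M\Big(\frac1e+\frac1L+\varepsilon\Big).$$
As $M<c(T^*)$, the ratio follows.

(b) Apply (F5) with $\eta=\varepsilon/5$. Choose $d_0$ so that all $d\ge d_0$ satisfy
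$$d+B+f\le(1+\eta)(d-1)\qquad\text{and}\qquad 1/(d-1)\le\eta.$$
We may assume that $q$ is large. Let $n$ be the least integer with $n\ge q(d_n+B+f)$, and write $d=d_n$. Minimality and monotonicity give $n=q(d+B+f)$. Since $d\le n^{1-\alpha}$, the number $n$ is polynomial in $q$.

Build an $n$-node graph $H$ with $\lceil d/B\rceil$ copies of each element of $U$. There are between $qd$ and $q(d+B)$ copies in total, so at least $qf\ge|\mathcal S|$ nodes remain. Make these nodes a clique, and label them with members of $\mathcal S$ so that every member appears. Join each clique node to all copies of the elements in its label.

Suppose that $q$ members partition $U$. Choose one clique node for each, and link these nodes in a path. Attach to each chosen node its adjacent copies, of which there are at least $d$. Attach the other clique nodes to any chosen node. This is a feasible tree of $K(H)$ with cost $n-1$.

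In the other case of (F5), consider any feasible tree of $K(H)$. By Proposition 1, it has at most $n/(d-1)\le(1+\eta)q$ central nodes. The labels of its central clique nodes therefore cover at most
$$(1-1/e+\eta)|U|+\eta qB=(1-1/e+2\eta)|U|$$
elements. Since $qd\ge n/(1+\eta)$, the number of copies of uncovered elements is at least
$$(1/e-2\eta)\,qd\ge(1/e-3\eta)\,n.$$
At most $n/(d-1)\le\eta n$ of these copies are central. Each of the others is a leaf joined to a central node by a long edge. The tree thus costs at least
$$n-1+(1/e-4\eta)n>(1+1/e-\varepsilon)(n-1).\qquad\square$$

## 5. Conclusions

For every degree rule with $d=o(n)$, the *md*-MST problem has time complexity $d^{\Theta(n/d)}$ under ETH. If also $d\to\infty$, the complexity is $d^{(1+o(1))n/d}$ under SETH. Since the latter is essentially the number of candidate sets of central nodes, no algorithm can do much better in the worst case than trying them all, unless SETH fails.

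The problem stays NP-hard in the Euclidean plane for each fixed $d\ge3$. For metric costs it has a constant-factor approximation, but no polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$.

Two gaps remain. For a small fixed bound such as $d=3$, our results do not identify the best base of the exponential. For general metric costs and large $d$, the best ratio lies between about $1+1/e$ and $84.6$, assuming $\mathrm P\ne\mathrm{NP}$. Any better algorithm for lower-bounded facility location with zero opening costs would reduce the upper end.
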